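# How Far Can Hedging Memory Horizons Go? Tight Tracking Rates for Banks of Least-Squares Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear prediction under drift with a bank of fixed-memory least-squares filters whose forecasts are mixed online. We determine, up to logarithms, the best dynamic regret of this architecture over all grids and all rules that set simplex weights before each round. In dimension $d$, over $T$ rounds and against path length $P$, the answer depends on the covariance recursion. Plain exponential forgetting gives $\sqrt{dTP}$. Periodically restoring a tiny ridge gives $d^{2/3}T^{1/3}P^{2/3}$. Adding isotropic covariance inflation, as in a random-walk Kalman filter, lowers the dimension factor to $d^{1/2}$. Inflating only along the current feature lowers it to $d^{1/3}$, which no algorithm can improve. The optimal bank has $O(\log T)$ filters that never restart or interact. It costs $O(d^2\log T)$ amortised operations per round and needs no bounded-iterate assumption. On every sequence, it also competes with adaptive Kalman filters whose forgetting and process-noise schedules are chosen in hindsight.

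## 1 Introduction

A forecaster facing drift has to decide how quickly to discard old data. One way to avoid this decision is to run filters with several memories and weight their forecasts by past loss. Wang, Goude and Yao (2026) use this design in MELO, which outperforms three adaptive Kalman filters on French electricity load.

Their analysis gives regret of order $\sqrt{dTP}$, assuming that the filters' coefficients remain bounded. It omits the covariance inflation used in their implementation, and their comparison with adaptive filters is empirical. Meanwhile, algorithms that continually start new learners reach the much smaller rate $d^{1/3}T^{1/3}P^{2/3}$ (Li et al., 2026). The gap could come from the analysis, the aggregation rule, the filters, or the use of fixed memories itself. We show that fixed memories suffice, but that the standard filters lose polynomial factors which no choice of grid or weights can recover.

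**Contributions.**

- We give matching upper and lower bounds, up to logarithms, for four families of filters. The lower bounds allow infinitely many filters and unlimited computation. In particular, every bank of isotropic random-walk Kalman filters is suboptimal by a factor $d^{1/6}$, up to logarithms.
- We show that fixed share over filters with rank-one inflation is minimax optimal, up to logarithms. The guarantee holds on all time intervals simultaneously.
- We prove a pathwise oracle inequality against adaptive filters with arbitrary schedules. Its overhead depends on their total forgetting and total process noise, however often the schedules change.

## 2 Related Work

**Discounted least squares.** Yuan and Lamperski (2020), Jacobsen and Cutkosky (2024) and Xie et al. (2026) prove square-root tracking bounds for discounted second-order methods. The lower bound of Jacobsen and Cutkosky concerns a loss-based measure of variability. Their interval guarantees use learners started on separate intervals. We use Euclidean path length and run every filter from round one.

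**Dynamic regret with curved losses.** Baby and Wang (2021) obtained the rate $T^{1/3}P^{2/3}$. Its dimension factor was reduced to $d$ by Zhang, Zhao and Sugiyama (2025), to $d^{2/3}$ by Wang, Yang et al. (2026) and Wang, Zhao and Zhou (2026), and to the optimal $d^{1/3}$ by Li et al. (2026).

The last work is the closest to our upper bound. We share its use of a covariance floor, square-root control of the potential, and cancellation by negative regret. It keeps $O(\log^2T)$ restarted states, takes $O(d^3\log^2T)$ operations per round plus projections, and has a factor $\log^{4/3}T$ on the path term. We improve all three for squared loss, although their result also covers proper learning with general exp-concave losses. We know of no earlier lower bounds that separate filter banks under arbitrary aggregation.

**Adaptive filtering and aggregation.** Filter banks go back to Magill (1965). Adjakossa, Goude and Wintenberger (2020) aggregate Kalman filters online. Variable forgetting (Fortescue et al., 1981) and variance tracking (de Vilmarest and Wintenberger, 2024) adapt a single filter instead. Our algorithm combines known devices: process noise along the regressor (Stenlund and Gustafsson, 2002), periodic regularisation (see Lai and Bernstein, 2023), clipping (Vovk, 2001), and fixed share (Herbster and Warmuth, 1998).

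## 3 Methodology

At round $t\le T$, the learner sees $z_t\in\mathbb R^d$, predicts $\hat y_t$, and observes $y_t$. In forecast combination, $z_t$ holds the base forecasts.

**Step 1. Filters.** A filter starts from $w_1=0$ and $\Sigma_1=\delta^{-1}I$. Its forecast is $z_t^\top w_t$, clipped to $[-1,1]$. With $r_t=y_t-z_t^\top w_t$ and $v_t=1+z_t^\top\Sigma_tz_t$, it computes

$$
w_t^+=w_t+\frac{\Sigma_tz_tr_t}{v_t},\qquad
\Sigma_t^+=\Sigma_t-\frac{\Sigma_tz_tz_t^\top\Sigma_t}{v_t}, \tag{1}
$$

$$
w_{t+1}=w_t^+,\qquad \Sigma_{t+1}=\gamma^{-1}\Sigma_t^++Q_t. \tag{2}
$$

Write $A_t=\Sigma_t^{-1}$ and $A_t^+=A_t+z_tz_t^\top$. A *refreshed* filter takes one more step after every $d$-th round: it adds $\delta I$ to $A$ while keeping $Aw$ fixed.

We allow $\gamma\in[1/2,1]$, $q\in[0,1]$ and $\delta\in(0,1]$, with $\delta\le T^{-2}$ for refreshed filters. There are four families.

| Family | $Q_t$ | Refresh |
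|---|---|---|
| $\mathcal F_0$: plain forgetting | $0$ | no |
| $\mathcal F_1$: forgetting | $0$ | optional |
| $\mathcal F_2$: isotropic inflation | $qI$ | optional |
| $\mathcal F_3$: directional inflation | $qz_tz_t^\top$ | optional |

After rescaling the covariance by $\gamma$, the recursion analysed for MELO is that of $\mathcal F_0$, and the implemented one is that of $\mathcal F_2$.

**Step 2. Aggregation.** A *hedge over $\mathcal F$* chooses, before seeing $z_t$, a probability distribution $p_t$ on $\mathcal F$. It predicts the $p_t$-average of the forecasts. The choice may depend arbitrarily on past data and private randomness. MLpol, exponential weights and Bayesian model averaging all have this form.

Our upper bounds use fixed share over $K$ filters. It starts from uniform weights and, given the filters' squared losses $\ell_{t,k}$, sets

$$
p_{t+1,k}=\Big(1-\frac1T\Big)\frac{p_{t,k}e^{-\ell_{t,k}/8}}{\sum_jp_{t,j}e^{-\ell_{t,j}/8}}+\frac1{TK}.
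$$

**Grid design.** Take the memories $h=2^kd$ for $k=1,\dots,K=\lceil\log_2T\rceil$, with $\gamma=1-1/h$. The three *standard banks* use refreshed filters with $\delta=T^{-7}$ and the following inflations. The number $\kappa$ appears in the bounds.

$$
Q_t=0\quad(\kappa=d),\qquad
Q_t=\frac d{h^2}I\quad(\kappa=\sqrt d),\qquad
Q_t=\frac{d^2}{h^2}z_tz_t^\top\quad(\kappa=1).
$$

**Implementation and complexity.** Updates (1) and (2) cost $O(d^2)$. A refresh costs $O(d^3)$ once in $d$ rounds. Memory and amortised time per round are therefore $O(d^2\log T)$.

## 4 Theoretical guarantees

**Setup.** Let $\ell_t(u)=(z_t^\top u-y_t)^2$. For an interval $I$ and a comparator path $u$, define

$$
\mathrm{Reg}_I(u)=\sum_{t\in I}\big[(\hat y_t-y_t)^2-\ell_t(u_t)\big],\qquad
P_I(u)=\sum_{t,\,t+1\in I}\|u_{t+1}-u_t\|.
$$

Norms are Euclidean, $\lambda=\lceil10\log T\rceil$, and $c,C$ denote positive absolute constants.

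**Assumptions.** We assume $T\ge2$, $\|z_t\|\le1$ and $|y_t|\le1$. Nothing is assumed about excitation or about the size of the bank's coefficients.

**The value of hedging.** Let $\mathcal V(\mathcal F)$ be the infimum, over hedges on $\mathcal F$, of the worst-case expected regret on $[T]$. The worst case ranges over data sequences and over paths in the unit ball with $P_{[T]}(u)\le P$.

**Theorem 1 (Tight rates).** *Let $d\ge2$ and $1\le P\le cT/d^4$. Then*

$$
\begin{aligned}
c\sqrt{dTP}&\le\mathcal V(\mathcal F_0)\le C\sqrt{dTP},\\
c\,d^{2/3}T^{1/3}P^{2/3}&\le\mathcal V(\mathcal F_1)\le C\lambda\,d^{2/3}T^{1/3}P^{2/3},\\
\frac{c}{\log d}\,d^{1/2}T^{1/3}P^{2/3}&\le\mathcal V(\mathcal F_2)\le C\lambda\,d^{1/2}T^{1/3}P^{2/3},\\
c\,d^{1/3}T^{1/3}P^{2/3}&\le\mathcal V(\mathcal F_3)\le C\lambda\,d^{1/3}T^{1/3}P^{2/3}.
\end{aligned}
$$

*The upper bounds do not require knowledge of $P$. The last lower bound holds for every online algorithm.*

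The first three lower bounds hide short bursts of signal among rounds on which every filter predicts the wrong sign. Faster filters learn the bursts, but lose more on the other rounds. Isotropic inflation partly escapes this trade-off, because it learns a frequent direction $\sqrt d$ times faster than a rare one. To defeat it, we slowly load stale coefficients into the filters of intermediate speed and query those coefficients during the bursts.

**Tracking without restarts.** The last three upper bounds follow from a pathwise statement with no restriction on $P$.

**Theorem 2 (Tracking on every interval).** *Fixed share over a standard bank satisfies, for every interval $I$ and every path with $\|u_t\|\le T^3$,*

$$
\mathrm{Reg}_I(u)\le Cd\lambda^2+C\lambda\,(\kappa d)^{1/3}|I|^{1/3}P_I(u)^{2/3}.
$$

The proof replaces a restart by a climb through the grid. At $t$ rounds after the start of an interval, the filter with memory about $t/\lambda$ has effectively forgotten everything before that start.

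**Comparison with adaptive filters.** Call $(w_t,\Sigma_t)$ an *adaptive filter with schedule $(\gamma_t,q_t)$* if it follows (1) from any initial state, sets $w_{t+1}=w_t^+$, and satisfies

$$
0\prec\Sigma_{t+1}\preceq\gamma_t^{-1}\Sigma_t^++q_tI,\qquad \gamma_t\in(0,1],\quad q_t\ge0.
$$

This includes variable forgetting and matrix-valued process noise. The schedule and the covariances may depend on the whole sequence, including future labels.

**Theorem 3 (Hindsight-tuned filters).** *Fixed share over a standard bank satisfies, simultaneously for all adaptive filters with $\max_{t\le T+1}\|w_t\|\le T$,*

$$
\sum_t(\hat y_t-y_t)^2\le\sum_t(z_t^\top w_t-y_t)^2
+Cd\lambda^2\Big(1+\sum_t(1-\gamma_t)\Big)
+C\lambda^{3/2}\Big(\kappa dT\sum_tq_t\Big)^{1/2}.
$$

## 5 Conclusion

A fixed grid of memories can be minimax optimal, and the form of the covariance inflation decides whether it is. Isotropic inflation improves the rate of pure forgetting, and directional inflation closes the remaining polynomial gap.

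The lower bounds for $\mathcal F_0$, $\mathcal F_1$ and $\mathcal F_2$ concern pools of filters with simplex weights fixed before each round. They do not cover signed weights, weights that use the current features, or additional experts such as MELO's raw forecasts. Their features contain no constant coordinate, and the construction for $\mathcal F_0$ uses exponentially small features to exploit covariance windup. The exact logarithmic factors remain open, and we report no experiments.

## A Proofs of the upper bounds

We may assume $d\le T$, since the learner loses at most $4$ per round.

### A.1 One-step inequalities

For a filter, put

$$
\Phi_t(u)=\|u-w_t\|_{A_t}^2,\qquad \Phi_t^+(u)=\|u-w_t^+\|_{A_t^+}^2,\qquad \tilde\ell_t=r_t^2/v_t.
$$

Completing the square gives

$$
\Phi_t(u)+\ell_t(u)=\tilde\ell_t+\Phi_t^+(u). \tag{3}
$$

Step (2) leaves an information matrix at most $\gamma A_t^+$. A refresh adds $\delta\|u\|^2$ to the potential and subtracts a nonnegative constant. Hence

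$$
\Phi_{t+1}(u)\le\gamma\Phi_t^+(u)+\delta\|u\|^2, \tag{4}
$$

where the last term is absent without refresh. Taking $u=0$ in (3) and (4) shows that $\Phi_t(0)\le h$. If $A_t\preceq\Lambda I$, convexity gives

$$
\Phi_t(u')\le\Phi_t(u)+2\sqrt{\Lambda\Phi_t(u')}\,\|u'-u\|. \tag{5}
$$

The clipped forecast has loss at most

$$
\min\{r_t^2,4\}\le r_t^2/v_t+4(1-1/v_t)\le\tilde\ell_t+4\log v_t.
$$

Squared loss on $[-1,1]$ is $1/8$-exp-concave. Fixed share therefore satisfies

$$
p_{t+1,k}\ge(1-1/T)\,p_{t,k}\exp\big(((\hat y_t-y_t)^2-\ell_{t,k})/8\big).
$$

Multiply over an interval $I$, using $p_{t,k}\ge1/(TK)$ and $(1-1/T)^T\ge1/4$. For each filter in the bank, we obtain

$$
\sum_{t\in I}(\hat y_t-y_t)^2\le\sum_{t\in I}(\tilde\ell_t+4\log v_t)+8\log(4TK). \tag{6}
$$

### A.2 Information bounds

**Lemma A.1.** *A standard filter with memory $h$ satisfies $A_t\preceq\Lambda_hI$, where $\Lambda_h=2\kappa h/d$. On every interval $I$,*

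$$
\sum_{t\in I}\log v_t\le d\log(8h/\delta)+5d|I|/h.
$$

*Proof.* Since $\operatorname{tr}A_{t+1}\le\gamma(\operatorname{tr}A_t+1)+d\delta$, all three banks satisfy $\operatorname{tr}A_t\le2h$. This proves the first claim when $Q_t=0$.

For isotropic inflation, let $q=d/h^2\le1/4$, so that $\Lambda_h=2/\sqrt q$. If $A_t\preceq\Lambda_hI$, then

$$
\|A_{t+1}\|\le\Lambda_h+1-\frac{q(\Lambda_h+1)^2}{1+q(\Lambda_h+1)}+\delta
\le\Lambda_h+1-\frac{16}9+\delta\le\Lambda_h.
$$

For directional inflation, suppose that $\Sigma_t\succeq pI$ with $p\le d/h$. Then

$$
\Sigma_t^+\succeq(p^{-1}I+z_tz_t^\top)^{-1}\succeq pI-p^2z_tz_t^\top,
$$

so (2) restores the bound $\Sigma\succeq pI$. A refresh increases $1/p$ by at most $\delta$. Starting from $p=d/h$, we get $\|A_t\|\le h/d+T\delta\le\Lambda_h$.

In all three cases, $\operatorname{tr}(A_t^+Q_t)\le3d/h$. The isotropic case uses the trace bound, and the directional case uses the norm bound. Therefore

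$$
\log\det A_t^+-\log\det A_{t+1}\le d\log(1/\gamma)+\operatorname{tr}(A_t^+Q_t)\le5d/h.
$$

The covariance is at most $\delta^{-1}I$ initially and after each refresh. Since $\gamma^d\ge1/2$ and $Q_t\preceq I$, it never exceeds $(4/\delta)I$. Summing $\log v_t=\log\det A_t^+-\log\det A_t$ over $I$ proves the second claim. ∎

### A.3 Climbing the grid

**Lemma A.2.** *For a standard bank, an interval $I$, and a path with $\|u_t\|\le T^3$,*

$$
\mathrm{Reg}_I(u)\le C_0\Big(d\lambda^2+\frac{\kappa|I|P_I(u)^2}{d\lambda}\Big).
$$

*Proof.* Let $V=P_I(u)$. Choose a subinterval of $I$ with the largest regret $W$, and assume $W>0$. Renumber its rounds $1,\dots,n$, and set $u_{n+1}=u_n$. Let $S_t$ be the regret over its first $t$ rounds, and put $M_t=\max_{0\le s\le t}S_s$. Maximality gives $0\le S_t\le W=S_n$. Also $M_t\le4t$.

Fix a grid memory $h$ with $h\lambda<n$. Put $t_0=h\lambda$ and $t_1=\min\{2h\lambda,n\}$. We bound $M_{t_1}-M_{t_0}$ using this filter.

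Let $x_t=\ell_t(u_t)-\tilde\ell_t$. By (6) and Lemma A.1, there is $B=Cd\lambda$ such that

$$
\sum_{i=s+1}^tx_i\le B+S_s-S_t\qquad(0\le s\le t\le t_1). \tag{7}
$$

Let $\phi_t=\Phi_{t+1}(u_{t+1})$. Then $\phi_0\le2h+4hT^6\le T^{10}$, so $\gamma^{t_0}\phi_0\le1$. By (3)–(5), we have $\phi_{t-1}+x_t\ge0$ and

$$
\phi_t\le\gamma(\phi_{t-1}+x_t)+\xi_t,\qquad
\xi_t=\frac1T+2\sqrt{\Lambda_h\phi_t}\,\|u_{t+1}-u_t\|. \tag{8}
$$

Unroll (8). The sum $\sum_{i\le t}\gamma^{t-i+1}x_i$ is a nonnegative combination of suffix sums, with total weight at most one. Thus (7) gives, for $t\le t_1$,

$$
\phi_t\le\gamma^t\phi_0+B+M_t-S_t+\sum_{i\le t}\gamma^{t-i}\xi_i. \tag{9}
$$

Define

$$
\Psi=\max_{0\le t\le t_1}\gamma^{(t_0-t)_+}\phi_t,\qquad \Xi=1+2V\sqrt{\Lambda_h\Psi}.
$$

Then $\sum_{i\le t_1}\gamma^{(t_0-i)_+}\xi_i\le\Xi$. Multiply (9) by $\gamma^{(t_0-t)_+}$ and use $(t_0-t)_++t-i\ge(t_0-i)_+$. This gives $\Psi\le1+B+W+\Xi$, and hence

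$$
\Psi\le2(2+B+W)+4\Lambda_hV^2. \tag{10}
$$

At $t=t_0$, (9) gives $S_{t_0}+\phi_{t_0}\le M_{t_0}+B+1+\Xi$. Moreover, (8) implies $-x_i\le\phi_{i-1}-\phi_i+\xi_i$. Together with (7), this yields $S_t\le S_{t_0}+\phi_{t_0}+B+\Xi$ for $t_0<t\le t_1$. Consequently,

$$
M_{t_1}-M_{t_0}\le2B+3+4V\sqrt{\Lambda_h\Psi}.
$$

Sum over $h=2d,4d,\dots$ with $h\lambda<n$. There are at most $\lambda$ terms, and the first $2d\lambda$ rounds contribute at most $8d\lambda$. The numbers $\Lambda_h$ grow geometrically and are at most $\Lambda_*=2\kappa|I|/(d\lambda)$. By (10),

$$
W\le Cd\lambda^2+CV\sqrt{\Lambda_*}\sqrt{d\lambda+W+\Lambda_*V^2}.
$$

Solving gives $W\le C(d\lambda^2+\Lambda_*V^2)$. ∎

### A.4 Theorem 2 and the upper bounds in Theorem 1

We use a splitting fact. Suppose that the links between consecutive rounds of an interval of length $n$ carry nonnegative weights with total $X$. For $m\le n$, the interval can be cut into at most $2m$ pieces, each with length at most $2n/m$ and internal weight at most $X/m$. To do so, cut a link whenever including it would exceed the weight limit, and also cut every $\lceil n/m\rceil$ rounds.

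Apply this to $I$ with the weights $\|u_{t+1}-u_t\|$. Lemma A.2 gives

$$
\mathrm{Reg}_I(u)\le C\Big(md\lambda^2+\frac{\kappa|I|P_I(u)^2}{d\lambda m^2}\Big).
$$

The same bound is trivial for $m>|I|$. Choosing $m=1+\lfloor\lambda^{-1}(\kappa|I|P_I(u)^2/d^2)^{1/3}\rfloor$ proves Theorem 2. In the range of Theorem 1, the term $d\lambda^2$ is absorbed. This gives the last three upper bounds.

For $\mathcal F_0$, use the same grid with $\delta=1$ and no refresh. Here $A_t\preceq2hI$, and $\Phi_t(u)\le6h$ on the unit ball. Telescoping determinants from round one gives $\sum_t\log v_t\le d\log(2h)+2dT/h$. By (3)–(6), the regret is at most $C(d\lambda+dT/h+hP)$. Take $h\asymp\sqrt{dT/P}$. This recovers the rate of Wang, Goude and Yao without their bounded-iterate condition. ∎

### A.5 Proof of Theorem 3

Identity (3) holds for the adaptive filter. By a limiting argument, we may assume that all $q_t>0$.

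Build a random path backwards from $u_T=w_T^+$. Given $u_{t+1}$, with probability $1-\gamma_t$ *break* the link between $t$ and $t+1$, and set $u_t=w_t^+$. Otherwise set

$$
u_t=w_t^++(I+q_tA_t^+)^{-1}(u_{t+1}-w_t^+).
$$

This point minimises $\Phi_t^+(u)+\|u_{t+1}-u\|^2/q_t$. In both cases $\|u_t-w_t^+\|\le\|u_{t+1}-w_t^+\|$. Backward induction therefore gives $\|u_t\|\le2T^2\le T^3$.

Let $E_t=\|u_{t+1}-u_t\|^2/q_t$ on unbroken links, and $E_t=0$ on broken ones. Then

$$
\mathbb E[\Phi_t^+(u_t)+E_t\mid u_{t+1}]
=\gamma_t\|u_{t+1}-w_t^+\|^2_{(\Sigma_t^++q_tI)^{-1}}
\le\Phi_{t+1}(u_{t+1}).
$$

Summing (3) gives

$$
\mathbb E\Big[\sum_t\ell_t(u_t)+\sum_{t<T}E_t\Big]\le\sum_t\tilde\ell_t\le\sum_tr_t^2. \tag{11}
$$

Let $\bar q=\sum_tq_t$ and $m=\lceil(2C_0\kappa T\bar q/(d\lambda))^{1/2}\rceil$. If $m>T$, the theorem is trivial. Otherwise apply the splitting fact with weights $q_t$, and also cut every broken link.

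On each resulting piece $I$, Cauchy–Schwarz gives $P_I(u)^2\le(\bar q/m)\sum E_t$, where the sum runs over the internal links of $I$. By Lemma A.2 and the choice of $m$, the regret on $I$ is at most $C_0d\lambda^2+\sum E_t$. The expected number of pieces is at most $2m+\sum_t(1-\gamma_t)$. Sum over the pieces, take expectations, and apply (11). ∎

## B Proofs of the lower bounds

Define the *gain* of a forecast $f$ as $y_t^2-(f-y_t)^2=2y_tf-f^2$. Regret is the comparator's total gain minus the learner's. We draw the data and the comparator independently of the learner, so a lower bound on expected regret suffices. The constant $c$ in $P\le cT/d^4$ is chosen after all other constants.

### B.1 The bound for all algorithms

This is the usual block construction; compare Li et al. (2026). Let $m=\lceil(2T^2/(dP^2))^{1/3}\rceil$, so that $d\le m\le T/d$. Cycle through the basis vectors with independent uniform labels $\pm1$. Every learner has nonpositive expected gain.

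In each complete block of $dm$ rounds, set comparator coordinate $i$ to $\operatorname{sign}(X_i)/\sqrt{2m}$, where $X_i$ is the sum of its $m$ labels. Use zero afterwards. Khintchine's inequality gives $\mathbb E|X_i|\ge\sqrt{m/2}$, so each coordinate gains at least $1/2$ per block in expectation.

The path lies in the unit ball and has length at most $(T/(dm))\sqrt{2d/m}\le P$. The expected regret is at least $T/(4m)$. This proves the last lower bound. It also proves the second and third when $d$ is below any fixed constant.

### B.2 Filters on coordinate features

Consider a filter in $\mathcal F_2$, which contains $\mathcal F_0$ and $\mathcal F_1$. Put $\epsilon=1/\gamma-1\in[0,1]$. If all features are multiples of basis vectors, the covariance stays diagonal.

For one coordinate, let $a$ be its information, $w$ its coefficient, and $b=aw$. A *visit* with feature size $\zeta$ and label $y$ adds $\zeta^2$ to $a$ and $\zeta y$ to $b$. In every round, both are then multiplied by

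$$
\rho_t=(1+\epsilon+qa_t^+)^{-1}.
$$

Refreshes add to $a$ only, by at most $1/T$ in total.

The decay map $f(a)=a/(1+\epsilon+qa)$ is increasing and 1-Lipschitz. Taking reciprocals shows that its $g$-th iterate satisfies

$$
\frac{e^{-g\epsilon}a}{1+gqa}\le f^g(a)\le\frac a{1+g\epsilon+gqa}. \tag{12}
$$

Suppose that the visits before round $t$ have $\zeta=1$ and occur at $t_1<\dots<t_k$. Then $w_t=\sum_i\omega_iy_{t_i}$, where

$$
\omega_i=a_t^{-1}\prod_{s=t_i}^{t-1}\rho_s,\qquad
0=:\omega_0\le\omega_1\le\dots\le\omega_k,\qquad \sum_i\omega_i\le1.
$$

In particular, clipping has no effect.

**Lemma B.1.** *Suppose that every $D\le5d$ consecutive rounds contain a visit. Put $\sigma_D=D\epsilon+\sqrt{Dq}$.*

*(a) We have $a_{t_i}^+\ge\min\{i/2,1/(3\sigma_D)\}$ and $\omega_k\le3\sigma_D+2/k$.*

*(b) Suppose that the labels are nonnegative, vanish outside disjoint periods of $5H$ rounds, and sum to at most $m$ in each period. Then*

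$$
0\le w_t\le m\big(6\sigma_D+4/k+D/(5H)\big).
$$

*(c) If the labels alternate between $1$ and $-1$, then $w_t$ times the next label is nonpositive. Suppose also that visits are at least $D/4$ rounds apart, $D\epsilon\le5$, $k\ge4$ and $k\sigma_D\ge1$. Then $|w_t|\ge\min\{1,\sigma_D\}/780$.*

*Proof.* Write $\sigma=\sigma_D$.

(a) By (12), $1+f^D(a)\ge a+1-\sigma a-\sigma^2a^2$. This is at least $a+1/2$ when $a\le1/(3\sigma)$. Monotonicity and induction give the first claim. The second follows from $\omega_k\le1/a_{t_k}^+$.

(b) The last $i$ visits meet at most $2+iD/(5H)$ periods. Summation by parts gives

$$
w_t\le m\sum_{i=1}^k(\omega_i-\omega_{i-1})\Big(2+\frac{(k-i+1)D}{5H}\Big)
\le m\Big(2\omega_k+\frac D{5H}\Big).
$$

Now apply (a).

(c) Alternation gives

$$
y_{t_k}w_t=\sum_{i\equiv k\ (\mathrm{mod}\ 2)}(\omega_i-\omega_{i-1})\ge0,
$$

which proves the sign claim.

For $i>k/2$, part (a) gives $a_{t_{i-1}}^+\ge1/(8\sigma)$. Refreshes can only decrease the factors $\rho_s$. Hence (12) yields

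$$
\frac{\omega_i}{\omega_{i-1}}\ge1+\frac14\Big(D\epsilon+\frac{Dq}{8\sigma}\Big)
\ge1+\frac{(D\epsilon)^2+Dq}{32\sigma}\ge1+\frac\sigma{64}.
$$

By monotonicity, the indices $i>k/2$ with $i\equiv k$ carry at least a quarter of $\sum_i\omega_i$.

It remains to bound this total weight. By (12), $a_t\ge e^{-5}/(1+D)\ge3/T$, so refreshes make up at most a third of $a_t$. The initial ridge makes up a fraction at most $\omega_k$. Thus $\sum_i\omega_i\ge1/3$, and $|w_t|\ge\sigma/(12(64+\sigma))$. ∎

### B.3 The construction for $\mathcal F_1$ and $\mathcal F_2$

By Section B.1, we may assume that $d$ exceeds a large constant. Let $n=\lfloor(d-2)/2\rfloor$. We use one *signal* coordinate, one *fast decoy*, $n$ *slow decoys*, and $n$ *stores*. All visits have $\zeta=1$. On each decoy coordinate, successive labels alternate between $1$ and $-1$.

**Parameters.** Take $J=10$ for $\mathcal F_1$, and $J=\lceil\log_2(600\sqrt n)\rceil$ for $\mathcal F_2$. With a small constant $c_2$ fixed below, set

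$$
\tau=\Big\lceil\frac1J\Big(\frac{T\sqrt n}{2^JP}\Big)^{2/3}\Big\rceil,\qquad
\alpha^2=\frac{c_2n}{J\tau},\qquad
H=\lceil200/c_2\rceil J2^J\tau.
$$

Let $N=\lfloor T/5\rfloor$. Since $T/P\ge d^4/c$, we have $\tau\ge n^2$. Since $P\ge1$, we have $H=O(\sqrt d\,T^{2/3})$, and hence $H\le N/4$. For $0\le j<J$, put

$$
h_j=2^j\tau,\qquad
\pi_j=\beta/\sqrt{h_j},\qquad
m_j=\lfloor\beta\sqrt{h_j}/2\rfloor,\qquad \beta=2^{-12}.
$$

**Frames.** Divide time into $N$ frames of five rounds. The first four rounds of a frame visit:

1. the signal, with label $0$;
2. the next store in cyclic order, with label $0$;
3. the fast decoy;
4. the next slow decoy in cyclic order.

The fifth round is random. It visits the fast decoy with probability $1/4$, and the next slow decoy with probability $1/4$. The other possibilities are given below. Any remaining probability, and any leftover rounds, go to $(z,y)=(0,0)$.

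**Periods.** The first $\lceil N/2\rceil$ frames are a warm-up. They are followed by as many complete periods of $H$ frames as fit. Number the frames of each period backwards, so that its last frame has number $1$.

- *Charging.* In frames numbered in $(h_j,2h_j]$, the random round visits store $j$ with label $1$ with probability $\pi_j$. This stops once $m_j$ such charges have been delivered in the period.
- *Burst.* A frame numbered in $[1,\tau]$ is *live* if, earlier in this period, every store $j<J$ has received all $m_j$ charges and fewer than $2h_j/n$ probes. In a live frame, the random round visits the signal with label $\alpha$ with probability $1/4$. With probability $2^j/n$ it *probes* store $j$, meaning that it visits it with label $0$.

These probabilities sum to at most one because $n$ is large.

By Chebyshev's inequality, store $j$ misses its charge quota with probability at most $4/(\beta\sqrt{h_j})$. It reaches its probe limit with probability at most $n/h_j$. Since $h_j\ge2^jn^2$, these bounds sum to $O(1/n)$. Each burst frame is therefore live with probability at least $1/2$.

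**Comparator.** Its signal coefficient is $\alpha/5$ during live frames. All its other values are zero. The live frames of a period are consecutive, so its path length is at most $\alpha T/H\le P$. Its expected gain in a live frame is

$$
\frac14\Big(\frac{2\alpha^2}5-\frac{\alpha^2}{25}\Big)-\frac{\alpha^2}{25}=\frac{\alpha^2}{20}. \tag{13}
$$

### B.4 The state of each filter

Fix a filter and a random round after the warm-up. Let $D=5n$ and $\sigma=\sigma_D$. Then

$$
\sigma/n\le\sigma_5\le\sigma/\sqrt n,\qquad\text{and}\qquad \sigma_5=\sigma/n\ \text{ if }q=0. \tag{14}
$$

The signal and the fast decoy have each had at least $2H$ visits. Each store and slow decoy has had at least $H/n$. Write $w^{\rm sig}$ and $w^{(j)}$ for the filter's coefficients on the signal and on store $j$. Lemma B.1(b) gives

$$
0\le w^{\rm sig}\le\alpha\min\{1,\,6\tau\sigma_5+3\tau/H\}, \tag{15}
$$

$$
0\le w^{(j)}\le\min\{1,\,m_j(6\sigma+5n/H)\}. \tag{16}
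$$

Let $\Delta$ be the sum of the absolute coefficients on the fast decoy and on the next slow decoy. Visits to the fast decoy are between $2$ and $5$ rounds apart. Visits to a slow decoy are between $5\lfloor n/2\rfloor$ and $5n$ rounds apart. Apply Lemma B.1(c) to the slow decoy when $\sigma\le1$, and to the fast decoy otherwise. This gives

$$
\Delta\ge\frac\sigma{780}\quad\text{if }\frac nH\le\sigma\le1,\qquad
\Delta\ge\frac1{780n}\quad\text{if }\sigma>1. \tag{17}
$$

Say that the filter is in *class $j$* if $n/(2h_j)<\sigma\le n/h_j$.

**Lemma B.2.** *In a live frame, every filter in class $j$ satisfies $(w^{(j)})^2\ge c_1n^2/h_j$, for an absolute constant $c_1>0$ that does not depend on $c_2$.*

*Proof.* Put $M=h_j/n\ge n$ and $G=DM=5h_j$. Note that $m_j\le M$. Any $G$ consecutive rounds meet at most two periods. They therefore contain at most $M+1$ scheduled visits to store $j$, at most $2M$ charges, and at most $4M+2$ probes. Including refreshes, they add at most $8M$ to its information.

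Since $f$ is increasing and 1-Lipschitz, (12) gives

$$
a_{t+G}\le8M+\frac{a_t}{1+G\epsilon+Gqa_t}.
$$

Because $\sigma>1/(2M)$, either $G\epsilon>1/4$ or $Gq>1/(16M)$. The fraction is thus at most $\max\{4a_t/5,16M\}$. In the first $G$ rounds, $a_t\le1+8M$. Induction gives $a_t\le40M$ and $a_t^+\le41M$ for all $t$.

Because $\sigma\le1/M$, we have $G\epsilon\le1$ and $GMq\le1$. Any $2G$ consecutive factors $\rho_t$ consequently have product at least $e^{-84}$. The $m_j$ charges of the current period are at most $2G$ rounds old, and all store labels are nonnegative. Hence

$$
w^{(j)}\ge\frac{e^{-84}m_j}{40M}\ge\frac{e^{-84}\beta}{160}\,\frac n{\sqrt{h_j}}.\qquad\blacksquare
$$

Fix $c_2=\min\{c_1/7,1/780\}$.

### B.5 The gain of an arbitrary hedge

The hedge gains nothing on a zero label. It gains nothing on a decoy either, since no filter has the right sign. It remains to bound its expected gain on the random rounds of charging frames and live frames. We condition on the past and on the weights $p_t$, which are fixed before the round is drawn.

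**Charging frames.** While store $j$ is being charged, the expected gain is at most

$$
\int\big(2\pi_jw^{(j)}-\Delta/2\big)\,dp_t.
$$

By (16), $2\pi_jw^{(j)}\le\min\{2\beta/n,\ \beta^2(6\sigma+5n/H)\}$. There are three cases.

- If $\sigma>1$, then (17) makes the integrand nonpositive.
- If $n/H\le\sigma\le1$, then (17) cancels the term $6\beta^2\sigma$.
- If $\sigma<n/H$, the integrand is at most $11\beta^2n/H$.

In every case the integrand is at most $n/H$. A period has fewer than $2^J\tau$ charging frames, so they contribute at most

$$
2^J\tau n/H\le\alpha^2\tau/200. \tag{18}
$$

**Live frames.** Here the expected gain is at most

$$
\frac12\int\big(\alpha w^{\rm sig}-\Delta\big)\,dp_t
-\sum_{j<J}\frac{2^j}n\Big(\int w^{(j)}\,dp_t\Big)^2. \tag{19}
$$

Split the filters into three groups.

- If $\sigma>n/\tau$, then (17) and $\tau\ge n^2$ give $\Delta\ge n/(780\tau)\ge\alpha^2$. These filters contribute nonpositively to the first term.
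- If $\sigma\le n/(2^J\tau)$, then (14) and the choice of $J$ give $6\tau\sigma_5\le1/100$, for either family. Also $3\tau/H\le1/100$. By (15), $w^{\rm sig}\le\alpha/50$, so these filters contribute at most $\alpha^2/100$.
- Every other filter is in a class $j<J$. Let $x_j$ be the weight of class $j$, and put $x=\sum_jx_j$. These filters contribute at most $\alpha^2x/2$ to the first term.

All store coefficients are nonnegative. By Lemma B.2, the sum subtracted in (19) is therefore at least

$$
\frac{c_1n}\tau\sum_jx_j^2\ge\frac{c_1nx^2}{J\tau}\ge7\alpha^2x^2.
$$

Since $x/2-7x^2\le1/100$, the expression (19) is at most $\alpha^2/50$.

**Total regret.** Combining this with (13) and (18), the expected regret per period is at least

$$
\frac\tau2\Big(\frac{\alpha^2}{20}-\frac{\alpha^2}{50}\Big)-\frac{\alpha^2\tau}{200}=\frac{\alpha^2\tau}{100}.
$$

There are $\Omega(T/H)$ periods. The expected regret is thus at least a constant times

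$$
\frac{nT}{J^22^J\tau}\asymp\frac{n^{2/3}}{J\,2^{J/3}}\,T^{1/3}P^{2/3}.
$$

Taking $J=10$ proves the lower bound for $\mathcal F_1$. Taking $2^J\asymp\sqrt n$ proves it for $\mathcal F_2$. ∎

### B.6 Windup and the bound for $\mathcal F_0$

Now let $d\ge2$ be arbitrary. Keep the five-round frames, the warm-up, and the signal visit in the first round of each frame. All other rounds are $(0,0)$ unless specified below. Use $\lfloor P\rfloor$ periods of $H=\lfloor N/(4P)\rfloor$ frames. Each ends with a burst of

$$
\tau=\lfloor c_3\sqrt{dT/P}\rfloor
$$

frames, where $c_3$ is a small constant.

The other $d-1$ coordinates are decoys. Put $\bar k=\lceil P\tau/(d-1)\rceil+1$. The $k$-th visit to a decoy has feature size $2^{k-\bar k}$ and label $(-1)^k$. Visit each decoy once in the last $d-1$ frames of the warm-up.

In a burst frame, the fifth round visits the signal with label $1$ with probability $1/4$. Otherwise it visits the next decoy in cyclic order. No decoy has more than $\bar k$ visits, so all features lie in the unit ball. For small $c_3$,

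$$
3\tau/H\le1/100,\qquad T/(12000\tau)\ge2\bar k.
$$

After a decoy visit of size $\zeta$, induction shows that $b$ has the sign of the latest label and that $\zeta/2\le|b|\le\zeta$. Every filter therefore has the wrong sign at the next visit.

If $\epsilon\le1/(3000\tau)$, then (15), with $\alpha=1$, gives $w^{\rm sig}\le1/50$.

If $\epsilon>1/(3000\tau)$, then by the first decoy visit the initial ridge has decayed to at most

$$
(1+\epsilon)^{-T/4}\le2^{-\epsilon T/4}\le4^{-\bar k}.
$$

After a visit of size $\zeta$, the information is thus at most $4\zeta^2/3+\zeta^2$. The coefficient does not change between visits, and the next feature has size $2\zeta$. The next forecast therefore has magnitude at least $3/7$, also after clipping.

On the random round of a burst frame, the expectation of $2y_t$ times a filter's forecast is at most $1/100$ in the first case. In the second case it is at most $2(\frac14-\frac34\cdot\frac37)<0$. Every hedge consequently gains at most $1/100$ per burst frame in expectation, and gains nothing elsewhere.

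The comparator with signal coefficient $1/5$ during bursts, and zero otherwise, has path length at most $P$. By (13), it gains $1/20$ per burst frame in expectation. The expected regret is at least $\lfloor P\rfloor\tau/25\ge c\sqrt{dTP}$. This completes the proof of Theorem 1. ∎
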